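\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent{#1}\quad}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Comparison for discounted BSVIEs with jumps\\ and time consistency issues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The comparison theorem for nonlinear backward stochastic Volterra integral equations (BSVIEs) with jumps assumes a driver nondecreasing in $y$, which excludes discounting. We study how far this assumption can be relaxed for terminal claims. Our drivers are deterministic, continuous and Lipschitz, satisfy the usual jump condition, and depend on the jump integrand $k$ through $q=\int k\Pi\,d\nu$. They are convex, concave or $C^1$ in $q$. For the driver $-ry+h(t,s,q)$, with $\Pi\nu$ not finitely supported, we give an explicit condition on $h$ that is necessary for comparison for every $r>0$ and sufficient for small $r>0$. For example, $-ry+(q-t)^+$ with $0<r\le e^{-2}/T$ satisfies comparison if and only if $T\int\Pi\,d\nu\le1$. When $\int\Pi\,d\nu=\infty$, we treat general discounting drivers that are not affine in $q$ on the diagonal $t=s$ and rank the sure claim $1$ strictly above $0$. For these, comparison is equivalent to time consistency. The equivalence fails whenever $0<\int\Pi\,d\nu<\infty$.
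\end{abstract}

\paragraph{MSC(2020):} 60H20, 60H30, 60G51, 45D05, 91G70.

\section{Introduction}

Let $(Y,Z)$ solve the backward stochastic differential equation (BSDE)
\[
dY(t)=-f(t,Y(t),Z(t))dt+Z(t)dB(t),\qquad Y(T)=\xi .
\]
For a Lipschitz driver, $Y$ increases with $\xi$, however $f$ depends on $y$. Applications mostly need $f$ to decrease in $y$, because this expresses discounting. Examples are the recursive utilities of Duffie and Epstein \cite{DE} and the cash sub-additive risk measures of El Karoui and Ravanelli \cite{ER}.

Yong \cite{Yong} built dynamic risk measures from BSVIEs, whose driver also depends on the date $t$ of the evaluation. Agram \cite{A} extended this to equations with jumps. Her comparison theorem \cite[Theorem 3.3]{A} assumes that the driver is \emph{nondecreasing} in $y$ and that its slope in the jump variable has an envelope $\Pi\in L^2_\nu$. We ask what remains of this theorem under discounting. For general position processes it fails at once: the driver $-ry$ with $r>0$ and the free term $\mathbf 1_{[u,T]}$, $0<u<T$, give $Y(t)<0$ for $t<u$. We therefore consider terminal claims, and the equation
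\begin{equation}\label{main}
\begin{aligned}
Y(t)={}&F(t,\xi)+\int_t^T g(t,s,Y(s),Z(t,s),Q(t,s),c(s))ds\\
&-\int_t^T Z(t,s)dB(s)-\int_t^T\!\!\int_{\R_0}K(t,s,\zeta)\tilde N(ds,d\zeta).
\end{aligned}
\end{equation}
As in Barles \textit{et al} \cite{BBP}, the jumps enter the driver through one weighted integral. We write
\[
Q(t,s):=\int_{\R_0}K(t,s,\zeta)\Pi(\zeta)\nu(d\zeta),\qquad
\Lambda:=\int_{\R_0}\Pi\,d\nu\in[0,\infty].
\]
The process $c$ is a consumption rate and may be absent. We call $\pi=(\xi,c)$ a \emph{plan} and write $Y^\pi$ for the solution. The associated risk measure is $\rho(t;\xi)=Y^{-\xi}(t)$.

\begin{definition}
Equation (\ref{main}) may have the following properties.
\end{definition}
\begin{itemize}
\item (Comparison) If $\xi\ge\xi'$, then $Y^{\xi,c}(t)\ge Y^{\xi',c}(t)$ a.s., for all $t$ and $c$.
\item (Time consistency) If two plans have the same consumption on $[0,u]$ and $Y^\pi(u)=Y^{\pi'}(u)$ a.s., then $Y^\pi(t)=Y^{\pi'}(t)$ a.s., for all $t\le u$.
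\end{itemize}

The closest earlier work is by Wang and Yong \cite{WY}. They prove comparison theorems under monotonicity in $y$. They also treat drivers that are affine in $z$, under monotonicity conditions in $t$, and they give several counterexamples. Popier \cite{P} extends their comparison results to general filtrations, and Wang, Sun and Yong \cite{WSY} treat quadratic drivers. Di Nunno and Rosazza Gianin \cite{DR} study time consistency for BSVIE risk measures with drivers independent of $y$, and Rosazza Gianin and Zullino \cite{RZ} use BSVIEs for cash sub-additive capital allocation. For preferences that are assumed recursive, in discrete time, Bommier \textit{et al} \cite{BKL} show that a stronger monotonicity axiom is very restrictive.

The comparison theorems above give sufficient conditions. We obtain conditions that are also necessary. They turn on $\Lambda$, which is finite exactly when the martingale $\int\!\!\int\Pi\,d\tilde N$ has finite variation. Our drivers are deterministic, continuous and Lipschitz and satisfy the jump condition of \cite{A}. The main results are the following.
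\begin{itemize}
\item Let $F(t,x)=x$ and $g=-ry+h(t,s,q,c)$, with $h$ convex, concave or $C^1$ in $q$, and suppose that $\Pi\nu$ is not finitely supported. Theorem \ref{crit} gives an explicit condition on $h$ that is necessary for comparison for every $r>0$. It is sufficient if $r$ is small or $\Lambda=\infty$.
\item In this setting, suppose that $\Lambda<\infty$ and that $h=h(t,q)$ is convex, with slopes spanning an interval of length at least $\kappa$. Then comparison confines the dependence of $h(t,q)-h(t,0)$ on $t$ to the last $1/(\kappa\Lambda)$ units of time. The constant is optimal (Corollaries \ref{layer} and \ref{ex}).
\item Let $\Lambda=\infty$. Let $g$ be any discounting driver that is convex, concave or $C^1$ in $q$ and is not affine in $q$ for $t=s$, and suppose that the sure claim $1$ is valued strictly above $0$. Then comparison holds if and only if (\ref{main}) is time consistent, and the equation is then a BSDE in other units (Theorem \ref{rigid}). The same holds with $z$ in place of $q$, for any $\Lambda$. The statement for $q$ fails whenever $0<\Lambda<\infty$.
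\end{itemize}

Section 2 fixes the setting. Section 3 contains the construction of claims that violate comparison. Section 4 applies it to discounted risk measures, and Section 5 to time consistency.

\section{Preliminaries on discounted BSVIEs with jumps}

The filtration $(\F_t)$ is the augmented filtration of a Brownian motion $B$ and an independent Poisson random measure $N$ on $[0,T]\times\R_0$, with L\'evy measure $\nu$ and compensated measure $\tilde N$. The weight $\Pi\in L^2_\nu$ is nonnegative and bounded. If $\Pi=0$, the variable $q$ is omitted. Put $\Lambda(E)=\int_E\Pi\,d\nu$ and $\triangle=\{(t,s):0\le t\le s\le T\}$. In a plan, $\xi\in L^2(\F_T)$ and $c$ is predictable with values in a compact metric space $A$. We assume throughout:

\begin{itemize}
\item[(H1)] $g:\triangle\times\R^3\times A\to\R$ and $F:[0,T]\times\R\to\R$ are deterministic, continuous, and $L$-Lipschitz in each of $y,z,q$ and in $x$. Moreover $F(T,x)=x$.
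\item[(H2)] (Jump condition) There is $\varepsilon_0>0$ such that $\gamma\Pi\ge-1+\varepsilon_0$ for every difference quotient $\gamma$ of $g$ in $q$.
\item[(H3)] (Discounting) There is $r>0$ such that $g+ry$ is nonincreasing in $y$.
\item[(H4)] For some fixed $c_0\in A$, the deterministic solutions $Y^0,Y^1$ for the plans $\pi^0=(0,c_0)$, $\pi^1=(1,c_0)$ satisfy $Y^1>Y^0$ on $[0,T]$.
\end{itemize}

We call $g$ \emph{regular in $q$} if it is convex in $q$, or concave in $q$, or has a jointly continuous derivative $\partial_qg$. In each case, if $\partial_qg$ exists at a point, then the difference quotients in $q$ converge to it as all the arguments approach that point. In the convex and concave cases this follows from the continuity of $g$ and the monotonicity of chords. Regularity in $z$ is defined in the same way.

We also need the equation with a horizon $u\le T$ and an $\F_u$-measurable free term $\Psi(t)$, bounded in $L^2$. It has a unique square integrable solution \cite{AOY,P}. For every $t$, let $U(t,\cdot)$ solve the BSDE
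\begin{equation}\label{row}
\begin{aligned}
U(t,s)={}&\Psi(t)+\int_s^u g(t,s',Y(s'),Z(t,s'),Q(t,s'),c(s'))ds'\\
&-\int_s^uZ(t,s')dB(s')-\int_s^u\!\!\int_{\R_0}K(t,s',\zeta)\tilde N(ds',d\zeta),\qquad t\le s\le u.
\end{aligned}
\end{equation}
We use the version $Y(t)=U(t,t)$. Uniqueness, the usual BSDE estimates and Gronwall's lemma give the following facts.
\begin{itemize}
\item (Restart) On $[0,s]$, $Y$ solves the equation with horizon $s$ and free term $U(\cdot,s)$.
\item (Stability) The map $\Psi\mapsto U$ is Lipschitz for the norms $\sup_t\|\Psi(t)\|_2$ and $\sup_{t,s}\|U(t,s)\|_2$. Also, $U(t,s)$ is continuous in $L^2$ under convergence in measure of $c$, and under uniform convergence of drivers with a common Lipschitz constant.
\item (Locality) If the data after time $s$ are pasted along a finite $\F_s$-measurable partition, then so is $U(\cdot,s)$. If they depend only on the increments of the noise after $s$, then $U(\cdot,s)$ is deterministic.
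\end{itemize}

A \emph{$u$-plan} is a plan that depends only on the increments of $B$ and $N$ after $u$ and has $c=c_0$ on $[0,u]$. Its \emph{profile} is the deterministic function $t\mapsto U(t,u)$ on $[0,u]$, which is continuous by (H1). It records how each earlier date values the same continuation. Let $\mathcal P_u$ be the set of profiles and $\mathcal C_u$ its convex hull. For a $u$-plan,
\[
U(t,u)=Y(t)-\int_t^ug(t,s,Y(s),0,0,c_0)ds .
\]
Consequently,
\begin{equation}\label{tc}
\text{under time consistency, two profiles in $\mathcal P_u$ that agree at $u$ are equal.}
\end{equation}
Let $U^i$ correspond to $\pi^i$, and put
\[
g^i(t,s)=g(t,s,Y^i(s),0,0,c_0),\qquad m=U^1-U^0,\qquad \ell(t)=m(t,t).
\]
By (H3) and (H4), $\partial_sm=g^0-g^1>0$. Hence $m$ is continuous and strictly positive on $\triangle$. We denote its minimum and maximum by $m_*$ and $m^*$.

The next lemma is the Girsanov linearisation used in \cite{HO,A}, with one measure for each $t$ as in \cite{WSY}.

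\begin{lemma}\label{lin}
Take two free terms and the same consumption, and denote differences by a hat. Then
\begin{equation}\label{linear}
\hat U(t,s)=\E^t_s\Big[\hat\Psi(t)+\int_s^u\alpha(t,s')\hat Y(s')ds'\Big],\qquad -L\le\alpha\le-r .
\end{equation}
Here $\E^t_s$ is the conditional expectation given $\F_s$ under the measure $\PP^t$ with density
\[
\mathcal E\Big(\int_t^\cdot\beta(t,s)dB(s)+\int_t^\cdot\!\!\int_{\R_0}\gamma(t,s)\Pi(\zeta)\tilde N(ds,d\zeta)\Big),
\]
and $\alpha,\beta,\gamma$ are the difference quotients of $g$ in $y,z,q$ between the two solutions. Moreover,
\begin{equation}\label{sup}
|\hat U(t,s)|\le e^{L(u-s)}\sup_{t'}\|\hat\Psi(t')\|_\infty .
\end{equation}
\end{lemma}

\begin{proof}
Change one variable of $g$ at a time and take predictable versions of the quotients. Where a denominator vanishes, use the upper right derivative. By (H1) and (H2), the densities are positive martingales whose relative increments have uniformly bounded conditional second moments. Girsanov's theorem gives (\ref{linear}). The positive operator
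\begin{equation}\label{K}
\mathcal Kx(t):=\int_t^u\E^t_t[x(s)]ds
\end{equation}
satisfies $\|\mathcal Kx(t)\|_2\le C\int_t^u\|x(s)\|_2ds$. So the iteration of (\ref{linear}) on the diagonal converges, and it yields (\ref{sup}).
\end{proof}

If $g$ were nondecreasing in $y$, then $\alpha\ge0$, and this iteration would give the comparison in \cite{A}.

\section{A necessary condition for comparison}

We first show that comparison extends to random mixtures of profiles. The reason is that a Lipschitz driver barely reacts to a lottery that is resolved in a very short time.

\begin{lemma}\label{mix}
Assume comparison. Let $u\in(0,T]$, $c\in A$, $\psi,\psi'\in\mathcal C_u$ and $\vartheta\in(0,1)$. Let $S$ and $\eta$ be $\F_u$-measurable, with $0\le S\le1$ and $0\le\eta\le\vartheta$. Put
\[
\Psi=(1-\vartheta)\big(\psi+S(\psi'-\psi)\big)+\vartheta U^0(\cdot,u).
\]
With horizon $u$ and constant consumption $c$, the solution $Y$ for $\Psi+\eta\,m(\cdot,u)$ dominates the solution for $\Psi$ on $[0,u)$.
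\end{lemma}

\begin{proof}
Write $\Psi=\sum_{j=1}^np_j\psi_j$, where $\psi_j$ is the profile of a $u$-plan $\pi_j$, the probability vector $(p_j)$ is $\F_u$-measurable, $\pi_1=\pi^0$ and $p_1=\eta$. The second free term is obtained on replacing $\pi_1$ by $\pi^1$.

For $0<\tau<u$, use $B(u)-B(u-\tau)$ to construct an $\F_u$-measurable partition $(\Omega_j)$ with
\[
\PP(\Omega_j|\F_{u-\tau})=\E[p_j|\F_{u-\tau}].
\]
Consider the plan that consumes $c$ until $u$ and then follows $\pi_j$ on $\Omega_j$. On $[0,u]$, its solution $Y_\tau$ has the free term $\sum_j\mathbf 1_{\Omega_j}\psi_j$. This term and $\Psi$ are uniformly bounded and have the same conditional mean given $\F_{u-\tau}$. The drivers in (\ref{row}) are bounded in $L^2(ds\otimes d\PP)$, uniformly in $t$ and $\tau$. So for both free terms,
\begin{equation}\label{fast}
U(t,u-\tau)=\E[\Psi(t)|\F_{u-\tau}]+O(\sqrt\tau)\quad\text{in }L^2,
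\end{equation}
uniformly in $t\le u-\tau$. By restart and stability, $Y_\tau(t)$ converges to the solution for $\Psi$ for every $t<u$. The same holds after replacing $\pi_1$ by $\pi^1$. This replacement adds $\mathbf 1_{\Omega_1}$ to the terminal claim and leaves the consumption unchanged. Apply comparison and let $\tau\downarrow0$.
\end{proof}

The next theorem is the basis of all our necessity results. Its idea is as follows. Suppose that later dates give some rare event far more weight than the date $t_0$ does. A bonus on that event then costs more at $t_0$, through the discount term, than it brings in.

\begin{theorem}\label{key}
Assume comparison. Let $0\le t_0<t_1\le u\le T$, $c\in A$, $a>0$, $\psi,\psi'\in\mathcal C_u$ and $v=\psi'-\psi$. Consider either of the following cases.
\begin{itemize}
\item[(J)] $g$ is regular in $q$, $\Pi\nu$ is not finitely supported, and $a<\Lambda$. Put $G(t,s,y,x)=g(t,s,y,0,x,c)$.
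\item[(B)] $g$ is regular in $z$. Put $G(t,s,y,x)=g(t,s,y,x,0,c)$.
\end{itemize}
If the derivatives
\[
b_i=\partial_xG\big(t_i,u,\psi(u),av(t_i)\big),\qquad i=0,1,
\]
exist, then $b_1\le b_0$. In case (B), and in case (J) with $\Lambda=\infty$, we have $b_1=b_0$.
\end{theorem}

\begin{proof}
Suppose that the conclusion fails, and put $\delta=|b_1-b_0|/5$.

\medskip\noindent\textbf{Step 1. The two free terms.}
Put $\bar\psi=(1-\vartheta)\psi+\vartheta U^0(\cdot,u)$ and $\bar v=(1-\vartheta)v$. Take a compact interval $J\subset(t_0,t_1)$ of positive length, and set $b(t_0)=b_0$ and $b=b_1$ on $J$. By regularity, we can fix small $\vartheta,\delta'>0$, and $J$ close to $t_1$, such that
\begin{equation}\label{near}
\Big|\frac{G(t,s,y,x)-G(t,s,y,x')}{x-x'}-b(t)\Big|\le\delta,\qquad t\in J\cup\{t_0\},
\end{equation}
whenever $s$ is within $\delta'$ of $u$, $y$ is within $\delta'$ of $\bar\psi(u)$, and $x\ne x'$ are within $\delta'$ of $a\bar v(t)$.

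We choose four more parameters, in this order: a number $H$ with $|H|\ge1$ and the sign of $b_1-b_0$, a small $\varepsilon>0$, a large $n$, and a small $\mu\in(0,\vartheta/n)$. Put $u'=u-\varepsilon>\max J$ and $I=(u',u]$.

In Steps 2 and 3 we construct, from the noise on $I$, a variable $S\in[0,1]$, an event $\Gamma$ and a positive square integrable exponential martingale $M$ with $M(u')=1$. We compare the solutions with free terms
\begin{equation}\label{two}
\bar\psi+S\bar v\qquad\text{and}\qquad\bar\psi+S\bar v+\mu\eta\,m(\cdot,u),\qquad
\eta:=(M(u)\wedge n)\mathbf 1_\Gamma .
\end{equation}
A hat denotes the second minus the first. By Lemma \ref{mix}, $\hat Y\ge0$.

Let $\chi=\gamma$ in case (J) and $\chi=\beta$ in case (B), in the notation of Lemma \ref{lin}. The martingale $M$ will be such that, for $t\vee u'\le s\le s'\le u$ and $\F_{s'}$-measurable $X\ge0$,
\begin{equation}\label{tilt}
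\E^t_s[M(s')X]=M(s)\,\tilde\E^t_s\Big[X\exp\Big(\frac H\varepsilon\int_s^{s'}\chi(t,\tau)d\tau\Big)\Big]
\end{equation}
under a suitable probability measure $\tilde\PP^t$. We will show that
\begin{equation}\label{goal}
\tfrac12e^{Hb(t)-2\delta|H|}\le\E^t_{u'}[M(u)\mathbf 1_\Gamma]\le2e^{Hb(t)+2\delta|H|},\qquad t\in J\cup\{t_0\}.
\end{equation}
We take $n$ so large that
\begin{equation}\label{trunc}
\E^t_{u'}[(M(u)-n)^+]\le\tfrac14e^{-(L+2\delta)|H|}.
\end{equation}
By the Cauchy--Schwarz inequality, $n$ can be chosen independently of $\beta$ and $\gamma$, and hence of $\mu$.

\medskip\noindent\textbf{Step 2. Case (J).}
We use one set of jump sizes to fix the exposure $Q$, and another to create the rare event. Choose disjoint sets $E,E'$ of finite $\nu$-measure with $\Lambda(E)\ge a$ and $\Lambda(E')>0$. If $\Lambda<\infty$, this is possible because $\Pi\nu$ has sets of arbitrarily small positive mass. The set $E$ does not depend on the four parameters. Put $\phi=H/(\varepsilon\Lambda(E'))$. If $H<0$, then $\Lambda=\infty$, and we enlarge $E'$ until $\phi>-1$.

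Let $\sigma$ be the first time in $I$ of a jump with size in $E$, with $\sigma=\infty$ if there is none. Define
\[
S=\frac a{\Lambda(E)}\mathbf 1_{\{\sigma\le u\}},\qquad\Gamma=\{\sigma>u\},\qquad
M=\mathcal E\big(\phi\tilde N((u',\cdot\,]\times E')\big).
\]
Both solutions depend only on $N$ restricted to $I\times(E\cup E')$. So they have $Z=0$, and $K=0$ outside $E\cup E'$. The product formula for stochastic exponentials gives (\ref{tilt}), where $N$ has intensity $(1+\gamma\Pi)(1+\phi\mathbf 1_{E'})\nu$ on $I$ under $\tilde\PP^t$.

On $I$, the first solution is $U=w_0$ before $\sigma$ and $U=w_1$ from $\sigma$ on. Here $w_1$ is the deterministic solution with free term $\bar\psi+a\bar v/\Lambda(E)$, and $w_0$ solves the deterministic Lipschitz equation
\[
w_0(t,s)=\bar\psi(t)+\int_s^u\Big[G\big(t,s',w_0(s',s'),\Lambda(E)(w_1-w_0)(t,s')\big)+\nu(E)(w_1-w_0)(t,s')\Big]ds'.
\]
Hence, for $s\in I$ before $\sigma$,
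\[
Y(s)=\bar\psi(s)+O(\varepsilon),\qquad Q(t,s)=\Lambda(E)(w_1-w_0)(t,s)=a\bar v(t)+O(\varepsilon).
\]
By (\ref{sup}), $|\hat U|\le e^{LT}m^*n\mu$. Since $\hat K$ gives the jumps of $\hat U(t,\cdot)$, it follows that $|\hat Q|\le2e^{LT}m^*n\mu\Lambda(E\cup E')$. So for small $\varepsilon$, and then small $\mu$, (\ref{near}) shows that $|\gamma(t,s)-b(t)|\le\delta$ for a.e.\ $s\in I$ on $\Gamma$. Also
\[
\tilde\PP^t(\Gamma^c|\F_{u'})\le(1+L\|\Pi\|_\infty)\nu(E)\varepsilon\le\tfrac12 .
\]
Now (\ref{tilt}) with $X=\mathbf 1_\Gamma$ gives (\ref{goal}).

\medskip\noindent\textbf{Step 3. Case (B).}
Fix $0<\kappa\le\min(\frac1{10},\frac\delta{20L})$ and $p\in(0,1]$ with $ap\le1$ and $ap\|\bar v\|_\infty\le\delta'/2$. Let $\Sigma$ be the continuous $p$-periodic function that equals $ax$ on $[0,(1-\kappa)p]$ and is affine on $[(1-\kappa)p,p]$. Put $O=(\kappa p,(1-2\kappa)p)+p\mathbb Z$ and $W=B-B(u')$, and define
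\[
S=\Sigma(W(u)),\qquad\Gamma=\Omega,\qquad M=\mathcal E(HW/\varepsilon).
\]
Both solutions have $K=0$. Formula (\ref{tilt}) holds, where $W$ has drift $H/\varepsilon+\beta$ under $\tilde\PP^t$.

Each free term in (\ref{two}) has the form $\Phi(t,W(u))$, and $\eta$ is a Lipschitz function of $W(u)$. So for small $\mu$, the Lipschitz constant of $\Phi(t,\cdot)$ is bounded independently of $H,\varepsilon,n$. Moreover, its slope is within $\delta'/2$ of $a\bar v(t)$ wherever $\Sigma$ increases.

By locality and stability, $U(t,s)=w(t,s,W(s))$ on $I$, where $w(t,s,x)$ is the value of $U(t,s)$ for the free term $\Phi(\cdot,x+\Delta)$, with $\Delta=B(u)-B(s)$. By (\ref{linear}) and (\ref{sup}),
\[
\frac{w(t,s,x)-w(t,s,x')}{x-x'}=\E'\Big[\frac{\Phi(t,x+\Delta)-\Phi(t,x'+\Delta)}{x-x'}\Big]+O(\varepsilon),
\]
where $\E'$ refers to a measure under which $B$ has a drift bounded by $L$. Under such measures, the probability of $|\Delta|>\kappa p$ tends to $0$ uniformly as $\varepsilon\downarrow0$. Thus $\partial_xw$ is bounded, and $|\partial_xw-a\bar v(t)|\le\delta'$ a.e.\ on $O$ for small $\varepsilon$. Gaussian integration by parts gives
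\[
\tau^{-1}\E\big[U(t,s+\tau)(B(s+\tau)-B(s))\big|\F_s\big]=\E\big[\partial_xw(t,s+\tau,W(s+\tau))\big|\F_s\big].
\]
By (\ref{row}), the left side tends to $Z(t,s)$ in $L^2(ds\otimes d\PP)$ as $\tau\downarrow0$. Since $O$ is open, both solutions satisfy $|Z(t,s)-a\bar v(t)|\le\delta'$ a.e.\ on $\{W(s)\in O\}$. Applying (\ref{sup}) against the deterministic free term $\bar\psi$, we also get $|Y(s)-\bar\psi(u)|\le\delta'$ on $I$, for small $\varepsilon$ and $\mu$. By (\ref{near}),
\[
|\beta(t,s)-b(t)|\le\delta\quad\text{a.e.\ on }\{W(s)\in O\}.
\]

As $\varepsilon\downarrow0$, the $\tilde\PP^t$-probability that $W$ stays within $\kappa p$ of the line $H(s-u')/\varepsilon$ tends to $1$, uniformly in $\beta$. The $\kappa p$-neighbourhood of $O^c$ fills a fraction $5\kappa$ of each period, and $|H|\ge p$. So on this event $W$ spends at most a fraction $10\kappa$ of $I$ outside $O$, and
\[
\Big|\frac1\varepsilon\int_I\beta(t,s)ds-b(t)\Big|\le\delta+20L\kappa\le2\delta .
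\]
Off this event, the exponential in (\ref{tilt}) is at most $e^{L|H|}$. This proves (\ref{goal}) for small $\varepsilon$.

\medskip\noindent\textbf{Step 4. The contradiction.}
By (\ref{tilt}), $\E^t_s[M(s')]\le e^{L|H|}M(s)$. Since $\alpha\le0\le\hat Y$, (\ref{linear}) gives $\hat Y(s)\le\mu m^*e^{L|H|}M(s)$ on $I$. Inserting this in (\ref{linear}), we obtain
\begin{equation}\label{err}
\big|\hat U(t,u')-\mu\,m(t,u)\E^t_{u'}[\eta]\big|\le\mu Lm^*e^{2L|H|}\varepsilon,\qquad t\le u'.
\end{equation}
On $[0,u']$ both solutions are deterministic, and
\[
0\le\hat Y(t)=\hat U(t,u')+\int_t^{u'}\alpha(t,s)\hat Y(s)ds .
\]
Use $\alpha\ge-L$ for $t\in J$, and $\alpha\le-r$ for $t=t_0$. This gives
\[
\int_J\hat U(t,u')dt\le(1+LT)\int_{t_0}^{u'}\hat Y(s)ds\le\frac{1+LT}r\,\hat U(t_0,u').
\]
Now insert (\ref{goal}), (\ref{trunc}) and (\ref{err}), divide by $\mu$, and let $\varepsilon\downarrow0$:
\[
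\tfrac14|J|\,m_*\,e^{Hb_1-2\delta|H|}\le\frac{2(1+LT)m^*}r\,e^{Hb_0+2\delta|H|}.
\]
Since $H(b_1-b_0)=5\delta|H|$, this bounds $e^{\delta|H|}$ by a constant that does not depend on $H$, which is impossible.
\end{proof}

\section{Discounted dynamic risk measures}

In this section $\Lambda>0$ and
\begin{equation}\label{special}
F(t,x)=x,\qquad g=-ry+h(t,s,q,c),\qquad r>0 .
\end{equation}
Thus we add a constant interest rate to the pure jump risk measures of \cite[Section 4]{A}. Here $m(t,s)=e^{-r(T-s)}$, so (H3) and (H4) hold automatically. Let $L_h$ be the Lipschitz constant of $h$ in $q$. For $t<t'\le u$, define
\[
D^+(t,t',u)=\int_u^T\sup_{q,c}\big[h(t,s,q,c)-h(t',s,q,c)\big]ds .
\]
Define $D^-$ in the same way with an infimum, and put $D=D^+-D^-\in[0,\infty]$. We use the convention $\infty\cdot0=0$.

\begin{itemize}
\item[(C)] For all $0\le t<t'\le u\le T$, all $c\in A$ and all real $d$ with $|d|\le\Lambda D(t,t',u)$, the function
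\[
q\longmapsto h(t,u,q+d,c)-h(t',u,q,c)
\]
is nondecreasing if $\Lambda<\infty$, and constant if $\Lambda=\infty$.
\end{itemize}

\begin{theorem}[Comparison criterion]\label{crit}
Assume (H1), (H2) and (\ref{special}).
\begin{description}
\item[(i) Necessity:] Suppose that $h$ is regular in $q$ and that $\Pi\nu$ is not finitely supported. Then comparison implies (C).
\item[(ii) Sufficiency:] Suppose that $\Lambda=\infty$, or that $rTe^{2L_h\Lambda T}\le1$. Then (C) implies comparison.
\end{description}
\end{theorem}

The proof uses the following lemma. It shows that $D$ is exactly the range of possible disagreement between the dates $t$ and $t'$ about what happens after $u$.

\begin{lemma}\label{range}
Let $t<t'\le u$.
\begin{itemize}
\item[(a)] For every plan, $D^-(t,t',u)\le U(t,u)-U(t',u)\le D^+(t,t',u)$, and
\[
|Q(t,s)-Q(t',s)|\le\Lambda D(t,t',s)\qquad\text{a.e.\ on }[t',T]\times\Omega .
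\]
\item[(b)] The supremum and infimum of $\psi(t)-\psi(t')$ over $\psi\in\mathcal P_u$ are $D^+(t,t',u)$ and $D^-(t,t',u)$. The set $\mathcal P_u$ is invariant under the addition of constants.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In the equation for $R=U(t,\cdot)-U(t',\cdot)$, the terminal values and the terms $-rY$ cancel. Linearising $h(t,s,\cdot,c)$, we find that under an equivalent measure $R(s)$ is the conditional expectation of
\[
\int_s^T\big[h(t,s',Q(t',s'),c(s'))-h(t',s',Q(t',s'),c(s'))\big]ds' .
\]
Hence $D^-(t,t',s)\le R(s)\le D^+(t,t',s)$. On any interval $[s_0,T]$ with $D(t,t',s_0)<\infty$, these bounds are continuous, so the jumps of $R$ are at most $D(t,t',s)$ in size. By compensation, $|K(t,s,\zeta)-K(t',s,\zeta)|\le D(t,t',s)$ a.e. Integrate against $\Pi\nu$.

(b) Take deterministic step functions $q(\cdot)$ and $c(\cdot)$ on $(u,T]$, and put $\xi=X(T)$, where
\[
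X(s)=\|\Pi\|_{L^2_\nu}^{-2}\int_u^s\!\!\int_{\R_0}e^{r(T-s')}q(s')\Pi(\zeta)\tilde N(ds',d\zeta).
\]
For $s\ge u$, the solution is $Q(t,s)=q(s)$ and $U(t,s)=e^{-r(T-s)}X(s)+w(t,s)$, where
\[
w(t,s)=\int_s^T\big[h(t,s',q(s'),c(s'))-rw(s',s')\big]ds' .
\]
So the profile of this plan satisfies
\[
\psi(t)-\psi(t')=\int_u^T\big[h(t,s,q(s),c(s))-h(t',s,q(s),c(s))\big]ds .
\]
By uniform continuity on compact sets and monotone convergence, these integrals have supremum $D^+$ and infimum $D^-$. Finally, adding $x$ to $\xi$ adds $xe^{-r(T-u)}$ to the profile.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
(i) Fix $t<t'\le u$ and $c$, and write $D=D(t,t',u)$. By continuity in $d$, we may assume that $d=0$ or $|d|<\Lambda D$. Choose $a\in(0,\Lambda)$, with $|d|<aD$ if $d\ne0$. By Lemma \ref{range}(b) and convexity, for every $q$ there are $\psi,\psi'\in\mathcal C_u$ such that $v=\psi'-\psi$ satisfies
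\[
av(t)=q+d,\qquad av(t')=q .
\]
Theorem \ref{key} gives $\partial_qh(t,u,q+d,c)\ge\partial_qh(t',u,q,c)$ for a.e.\ $q$, with equality if $\Lambda=\infty$. This is (C).

(ii) Mollifying $h$ in $q$ does not increase $D$ or $L_h$, and it preserves (H1), (H2) and (C). By stability, we may therefore assume that $h$ is $C^1$ in $q$. Let $\xi\ge\xi'$, with the same consumption, and let $Q,Q'$ be the corresponding exposures. Lemma \ref{lin} holds with $\alpha=-r$, $\beta=0$ and
\[
\gamma(t,s)=\int_0^1\partial_qh\big(t,s,xQ(t,s)+(1-x)Q'(t,s),c(s)\big)dx .
\]
By Lemma \ref{range}(a) and (C), for $t<t'$ we have $\gamma(t,\cdot)\ge\gamma(t',\cdot)$ a.e.\ on $[t',T]\times\Omega$, with equality if $\Lambda=\infty$. Put $P(t)=\E^t_t[\hat\xi]\ge0$. With the operator (\ref{K}),
\[
\hat Y=P-r\mathcal K\hat Y=\sum_{n\ge0}(-r\mathcal K)^nP .
\]

If $\Lambda=\infty$, then $\E^t_s=\E^0_s$ for all $t\le s$. The series then sums to $e^{-r(T-t)}P(t)\ge0$.

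If $\Lambda<\infty$, the density of $\PP^t$ over $(t',T]$ is
\[
\exp\Big(-\Lambda\int_{t'}^T\gamma(t,s)ds\Big)\prod\big(1+\gamma(t,s)\Pi(\zeta)\big),
\]
where the product runs over the atoms $(s,\zeta)$ of $N$ with $t'<s\le T$. When $t$ is replaced by $t'$, no factor of the product increases, and the exponential grows by a factor of at most $e^{2L_h\Lambda T}$. Hence $P(t')\le e^{2L_h\Lambda T}\E^t_{t'}[\hat\xi]$, and
\[
r\mathcal KP\le rTe^{2L_h\Lambda T}P\le P .
\]
Therefore $\hat Y=\sum_{n\ge0}(r\mathcal K)^{2n}(P-r\mathcal KP)\ge0$.
\end{proof}

For convex drivers that do not depend on $s$, the criterion limits the period in which the attitude to risk may change.

\begin{corollary}\label{layer}
Suppose that $\Lambda<\infty$ and that $\Pi\nu$ is not finitely supported. Let $h=h(t,q)$ be convex in $q$, with
\[
\partial_qh(t,+\infty)-\partial_qh(t,-\infty)\ge\kappa>0\qquad\text{for all }t.
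\]
If comparison holds for some $r>0$, then $h(t,q)-h(t,0)$ does not depend on $t$ for $0\le t<T-1/(\kappa\Lambda)$.
\end{corollary}

\begin{proof}
Take $t<t'$ in this range and $u=t'$. Let $\omega$ be the oscillation of $h(t,\cdot)-h(t',\cdot)$, so that $D=(T-t')\omega$.

If $\omega=\infty$, then (C) holds for all $d$. Every chord slope of $h(t,\cdot)$ then dominates every chord slope of $h(t',\cdot)$. This cannot happen when $t$ and $t'$ are both close to a given $t_*$, because $h$ is continuous and $h(t_*,\cdot)$ is not affine.

So locally $\omega<\infty$. For $d=0$, the total increase over $\R$ of the function in (C) is $\omega$. For $d=-\Lambda D$, it is at most
\[
\omega+\kappa d=\omega\big(1-\kappa\Lambda(T-t')\big).
\]
It must be nonnegative, so $\omega=0$. Thus $h(t,\cdot)-h(t,0)$ is locally constant in $t$.
\end{proof}

The first example below shows that the length $1/(\kappa\Lambda)$ cannot be reduced. The second shows that comparison and time inconsistency can coexist for every finite $\Lambda$ and every horizon.

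\begin{corollary}\label{ex}
\begin{itemize}
\item[(a)] Suppose that $\Pi\nu$ is not finitely supported and that $0<r\le e^{-2}/T$. The driver $-ry+(q-t)^+$ satisfies comparison if and only if $\Lambda T\le1$.
\item[(b)] Suppose that $0<\Lambda<\infty$ and $0<r\le e^{-2\Lambda T}/T$. The driver $-ry+(q-te^{-\Lambda s})^+$ satisfies comparison.
\end{itemize}
Neither equation is time consistent.
\end{corollary}

\begin{proof}
Let $h=(q-t\lambda(s))^+$, with $\lambda$ positive and continuous. Then (H2) holds, $L_h=1$, and $D(t,t',u)=(t'-t)\int_u^T\lambda(s)ds$. The function
\[
q\mapsto(q+d-t\lambda(u))^+-(q-t'\lambda(u))^+
\]
is nondecreasing exactly when $-d\le(t'-t)\lambda(u)$, and it is not constant for $d=0$. So (C) is equivalent to
\[
\Lambda\int_u^T\lambda(s)ds\le\lambda(u),\qquad0<u\le T .
\]
For $\lambda=1$ this means $\Lambda T\le1$. For $\lambda(s)=e^{-\Lambda s}$ it always holds. Theorem \ref{crit} now gives (a) and (b).

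Finally, $D(t,u,u)>0$ for $t<u<T$. By Lemma \ref{range}(b), there are two profiles that agree at $u$ and differ at $t$. By (\ref{tc}), time consistency fails.
\end{proof}

\section{Time consistency issues}

We return to the general equation (\ref{main}). In Theorem \ref{key}, a disagreement $v$ between dates produces an exposure $av$ with $a<\Lambda$. When the noise has infinite variation, $a$ is unrestricted, so the smallest disagreement can be magnified until comparison fails.

For $(t,s)\in\triangle$, write $m=m(t,s)$ and define
\[
f_t(s,x,z,q,c)=\frac{g\big(t,s,Y^0(s)+\ell(s)x,\,mz,\,mq,\,c\big)-(1-x)g^0(t,s)-xg^1(t,s)}{m}.
\]
This is the driver of date $t$, in the units in which the plans $\pi^0$ and $\pi^1$ are worth $0$ and $1$. To compute it, one only solves two deterministic Volterra equations.

\begin{theorem}\label{rigid}
Assume (H1)--(H4) and one of the following conditions:
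\begin{itemize}
\item $\Lambda=\infty$, $g$ is regular in $q$, and $q\mapsto g(s,s,y,0,q,c_0)$ is not affine for any $(s,y)$;
\item $g$ is regular in $z$, and $z\mapsto g(s,s,y,z,0,c_0)$ is not affine for any $(s,y)$.
\end{itemize}
Then the following statements are equivalent.
\begin{itemize}
\item[(i)] Comparison holds.
\item[(ii)] The equation is time consistent.
\item[(iii)] For every plan, the process $V=(Y-Y^0)/\ell$ satisfies
\begin{equation}\label{line}
U(t,s)=U^0(t,s)+m(t,s)V(s),\qquad(t,s)\in\triangle .
\end{equation}
\item[(iv)] $F(t,x)=F(t,0)+m(t,T)x$, and $f_t(s,\cdot)=f_0(s,\cdot)$ for all $(t,s)\in\triangle$.
\end{itemize}
In that case, $V$ solves the BSDE with driver $f_0$ and terminal value $\xi$.
\end{theorem}

\begin{proof}
We first reduce (iii) to the following statement:
\begin{equation}\label{flat}
\text{for all $t<u$, the set $\{(\psi(t),\psi(u)):\psi\in\mathcal C_u\}$ has empty interior.}
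\end{equation}
If (\ref{flat}) holds, this convex set lies on a line. The line passes through the two distinct points given by $\pi^0$ and $\pi^1$. So (\ref{line}) holds at $(t,u)$ for all $u$-plans. By locality, it holds for plans pasted from finitely many $u$-plans along an $\F_u$-measurable partition. Since the noise before and after $u$ is independent, every plan is a limit of such plans, in $L^2$ for $\xi$ and in measure for $c$ on $(u,T]$. Stability then gives (iii).

\medskip\noindent(i)$\Rightarrow$(iii). Suppose that $(\psi(t),\psi(u))$ is an interior point of the set in (\ref{flat}). Take $G$ as in Theorem \ref{key}, with $c=c_0$. (If $\Lambda=\infty$, then $\Pi\nu$ is not finitely supported.) Choose $x_0$ at which $G(t,u,\psi(u),\cdot)$ is differentiable. The function $G(u,u,\psi(u),\cdot)$ is Lipschitz and not affine, so it has a different derivative at some point $x_1$. For large $a$, there is $\psi'\in\mathcal C_u$ with
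\[
a(\psi'-\psi)(t)=x_0,\qquad a(\psi'-\psi)(u)=x_1 .
\]
This contradicts the equality in Theorem \ref{key}, with $t_0=t$ and $t_1=u$.

\medskip\noindent(ii)$\Rightarrow$(iii). If (\ref{flat}) fails, then three profiles project onto the vertices of a nondegenerate triangle. This triangle contains two segments $\{x_i\}\times[y-\delta,y+\delta]$, $i=1,2$, with $x_1\ne x_2$ and $\delta>0$. For each point of the triangle, mix the three plans with its barycentric weights, using the quantiles of $B(u)-B(u-\tau)$. This gives a $(u-\tau)$-plan. Its pair $(U(t,u-\tau),Y(u-\tau))$ depends continuously on the point, and by (\ref{fast}) it converges to the point uniformly as $\tau\downarrow0$. For small $\tau$, the intermediate value theorem gives a plan with $Y(u-\tau)=y$ on each segment. These two plans have different values of $U(t,u-\tau)$, contrary to (\ref{tc}).

\medskip\noindent(iii)$\Rightarrow$(ii). By (\ref{line}), $Y(u)$ determines $U(\cdot,u)$. Apply the restart property.

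\medskip\noindent(iii)$\Rightarrow$(iv). We have $V(T)=\xi$, so (\ref{line}) at $s=T$ gives the form of $F$. Recall that $\partial_sU^0=-g^0$ and $\partial_sm=g^0-g^1$. It\^o's formula for $V=(U(t,\cdot)-U^0(t,\cdot))/m(t,\cdot)$ shows that $V$ solves the BSDE with driver $f_t$ on $[t,T]$, for every $t$. By uniqueness of the semimartingale decomposition, $f_t$ and $f_0$ agree a.e.\ along this solution.

Now fix $s_0\in[t,T)$ and $(x,z,q,c)$. As in \cite[proof of Theorem 2.5]{WY}, we run the equation forwards:
\[
dX(s)=-f_0(s,X(s),z,q,c)ds+z\,dB(s)+q\|\Pi\|_{L^2_\nu}^{-2}\int_{\R_0}\Pi(\zeta)\tilde N(ds,d\zeta),\qquad X(s_0)=x .
\]
For the plan $(X(T),c)$, uniqueness for BSDEs gives $V=X$ on $[s_0,T]$. Hence $f_t=f_0$ at $(s,X(s),z,q,c)$ for a.e.\ $s>s_0$. Let $s\downarrow s_0$. The case $s_0=T$ follows by continuity.

\medskip\noindent(iv)$\Rightarrow$(i). Let $V$ solve the BSDE with driver $f_0$ and terminal value $\xi$. The same It\^o computation shows that (\ref{line}) defines a solution of (\ref{main}), so $Y=Y^0+\ell V$. Every difference quotient of $f_0$ in $q$ is one of $g$, so $f_0$ satisfies (H2). For a Lipschitz BSDE with this jump condition, the solution is nondecreasing in the terminal value \cite{QS}. Since $\ell>0$, comparison follows.
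\end{proof}

The driver of Corollary \ref{ex}(b) satisfies (H1)--(H4) and is convex and not affine in $q$. It satisfies comparison without being time consistent. So the condition $\Lambda=\infty$ is exact: for a given $\Pi\ne0$, comparison forces time consistency for all such drivers if and only if $\Pi\notin L^1_\nu$.

We close with an application to recursive utility with memory. Strotz \cite{S} derived exponential discounting from time consistency. In the following model it already follows from preferring more terminal wealth to less.

\begin{corollary}
Let $\Lambda=\infty$, $0<\kappa<1/\|\Pi\|_\infty$, $A=[0,1]$ and $c_0=0$. Let $\varphi:[0,T]\to(0,\infty)$ be continuous, with $\varphi(0)=1$, and put
\[
F(t,x)=\varphi(T-t)x,\qquad g=\varphi(s-t)(c-y)-\kappa|q| .
\]
Then (H4) and comparison hold together if and only if $\varphi$ is an exponential function.
\end{corollary}

\begin{proof}
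Conditions (H1)--(H3) hold, and $U^0=0$. Assume (H4) and comparison. The coefficient of $c$ in $f_t$ is $\varphi(s-t)/m(t,s)$. By Theorem \ref{rigid}, it equals $1/\ell(s)$. Hence $\partial_sm=\varphi(s-t)\ell(s)=m$, and so
\[
\varphi(s-t)=e^{s-t}\ell(t)/\ell(s).
\]
Thus $\varphi(a+b)=\varphi(a)\varphi(b)$ whenever $a,b\ge0$ and $a+b\le T$, and $\varphi$ is exponential.

Conversely, let $\varphi(x)=e^{-kx}$. Then $m(t,s)=e^{-k(s-t)-(1+k)(T-s)}>0$ and $f_t=c/\ell(s)-\kappa|q|$. So (H4) and statement (iv) of Theorem \ref{rigid} hold.
\end{proof}

When $\Lambda<\infty$, we have not determined the largest rate $r$ for which (C) is sufficient, nor whether (C) is necessary when $\Pi\nu$ is finitely supported.

\end{document}
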